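\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\begin{center}
{\sffamily\bfseries\LARGE On homogeneous sets in the union\\[0.3em] of two comparability graphs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A union of two comparability graphs on $n$ vertices always has a clique or an independent set of size $n^{1/3}$. Kor\'andi and Tomon proved that this bound is tight up to a factor $(\log n/\log\log n)^{2/3}$ and asked whether the factor can be removed. We show that it can: for all large $n$ there is such a union with no clique or independent set larger than $5n^{1/3}$. The construction also shows that the inequality $n\le\alpha\omega^2$ is tight up to a constant when $\alpha\ge\omega$, and asymptotically exact when $\alpha/\omega\to\infty$. The proof writes the independence number as the maximum of a bilinear form over pairs of antichains, and uses an order with very few maximal antichains. For three comparability graphs we lower the exponent in the upper bound from $1/3$ to $4/13$.
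\end{abstract}

\section{Introduction}

Many graphs are described by a few partial orders on one set, two elements being adjacent when at least one of the orders compares them. The disjointness graph of convex sets in the plane is described by four orders \cite{lmpt}. The graph of violations of monotonicity in a training set is described by $d$ orders when the order on the replies has dimension $d$ \cite{takhanov}. Such graphs contain cliques or independent sets of polynomial size. We are interested in how small these can be.

All partial orders below are strict. We write $\alpha(G)$ and $\omega(G)$ for the independence number and the clique number of a graph $G$, and $[m]=\{1,\dots,m\}$.

{\bf Definition 1.} A graph is an \emph{$r$-union} if there are partial orders $<_1,\dots,<_r$ on its vertex set such that two vertices are adjacent exactly when they are comparable in some $<_i$.

{\bf Definition 2.} A set of vertices is \emph{homogeneous} if it is a clique or an independent set. By $f_r(n)$ we denote the largest integer such that every $r$-union on $n$ vertices has a homogeneous set of that size.

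Dumitrescu and T\'oth \cite{dt} introduced this function and proved $n^{1/3}\le f_2(n)\le n^{0.4118}$. Szab\'o lowered the exponent to $0.3878$ (see \cite{kt}). Kor\'andi and Tomon \cite{kt} then obtained
\[
f_2(n)\le n^{1/3}\left(\frac{\log n}{\log\log n}\right)^{2/3}
\]
and posed the following question (Problem 15 in the arXiv version of \cite{kt}).

{\bf Problem.} Do there exist unions of two perfect graphs, or even of two comparability graphs, on $n$ vertices in which all homogeneous sets have size $O(n^{1/3})$?

We answer it affirmatively for comparability graphs, and hence also for perfect graphs. Thus $f_2(n)=\Theta(n^{1/3})$.

\section{Unions of orders and products of antichains}

We first recall where the lower bound comes from \cite{dt,lmpt}.

{\bf Theorem 1.} Every $r$-union $G$ on $n$ vertices satisfies $n\le\alpha(G)\,\omega(G)^r$. In particular, $f_r(n)\ge n^{1/(r+1)}$.

{\bf Proof.} For every $i$, assign to a vertex the size of the longest $<_i$-chain that ends in it. This gives a vector in $[\omega(G)]^r$, and vertices with the same vector form an independent set. $\square$

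Takhanov \cite[Theorem 6]{takhanov} expressed the independence number of a union of two transitive relations as the maximum of a bilinear form over the product of their antichain polytopes. He used this to find large independent sets. A similar description holds in the following setting.

{\bf Definition 3.} Let $P$ be a finite partially ordered set and $V\subseteq P^r$. For $u,v\in V$ put $u<_iv$ if the $i$-th coordinate of $u$ is less than that of $v$ in $P$. The resulting $r$-union is denoted by $G(P,V)$.

{\bf Theorem 2.} We have
\[
\alpha(G(P,V))=\max_{T_1,\dots,T_r}\psi(T_1,\dots,T_r),\qquad
\psi(T_1,\dots,T_r)=\sum_{v\in V}\prod_{i=1}^r{\bf 1}_{T_i}(v_i),
\]
where each $T_i$ runs over the inclusion-maximal antichains of $P$.

{\bf Proof.} A set is independent exactly when each of its $r$ projections is an antichain, that is, when it lies in some $T_1\times\dots\times T_r$. $\square$

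If $V$ is random, the maximum of $\psi$ can be bounded through its mean and the logarithm of the number of maximal antichains. Suppose that $P$ consists of $k$ disjoint chains of length $k$. Then there are $k^k$ maximal antichains, and the logarithm is $k\ln k$. Up to complementation, this is the construction of \cite{kt} and the source of its logarithmic factor.

We will use an order whose height and width are both proportional to $k$, but which has only $e^{O(k)}$ maximal antichains. For this order the set $V$ has to be chosen with strong dependencies, so that the cliques stay small.

\section{The construction}

Fix integers $K\ge1$, $A\ge1$ and $L\ge0$. Put $q_0=A$, $q_1=\dots=q_L=8$, and
\[
k=K2^L,\qquad w=A8^L .
\]

{\bf Definition 4.} An \emph{address} is a sequence $x=(x_0,\dots,x_L)$ with $x_0\in[K]$ and $x_1,\dots,x_L\in\{0,1\}$. Its prefix $(x_0,\dots,x_j)$ is denoted by $x^j$. A \emph{label} is a sequence $a=(a_0,\dots,a_L)$ with $a_j\in\mathbb Z_{q_j}=\{0,\dots,q_j-1\}$.

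There are $k$ addresses and $w$ labels.

{\bf Definition 5.} The set $P$ consists of all pairs $(x,a)$ of an address and a label. We write such a pair as the word
\[
x_0\,a_0\,x_1\,a_1\dots x_L\,a_L .
\]
We put $(x,a)<(x',a')$ if the two words first differ in a label letter, and this letter is smaller in the first word.

Compare the words lexicographically in two ways. In the first, all letters have their natural order. In the second, the order of the address letters is reversed. The relation $<$ is the intersection of these two total orders, so it is a partial order of dimension at most 2.

{\bf Lemma 1.} Every maximal antichain of $P$ has the form
\[
T_\sigma=\{(x,a)\mid a_j=\sigma(x^j)\ \text{for}\ j=0,\dots,L\},
\]
where $\sigma$ assigns an element of $\mathbb Z_{q_j}$ to every prefix $x^j$. The number of such functions $\sigma$ is at most $A^K8^{2k}$.

{\bf Proof.} Let $(x,a)$ and $(y,b)$ belong to an antichain, and let $x^j=y^j$. If $a_j\ne b_j$, the words first differ in a label letter, which is impossible. So on the antichain $a_j$ is a function of $x^j$, and the antichain lies in some $T_\sigma$. Two distinct words of $T_\sigma$ first differ in an address letter, so $T_\sigma$ is itself an antichain. Finally, there are $K$ prefixes $x^0$ and $K(2+\dots+2^L)<2k$ longer ones. $\square$

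For every $j=0,\dots,L$ and every pair of prefixes $x^j,y^j$, choose a \emph{shift} $\xi(x^j,y^j)\in\mathbb Z_{q_j}$.

{\bf Definition 6.} Let
\[
V_\xi=\bigl\{\bigl((x,a),(y,b)\bigr)\in P^2\ \big|\ b_j-a_j=\xi(x^j,y^j)\ \text{in}\ \mathbb Z_{q_j},\ j=0,\dots,L\bigr\},
\]
and let $G_\xi=G(P,V_\xi)$.

The triple $x,y,a$ is arbitrary and determines $b$, so $G_\xi$ has $k^2w$ vertices. Both of its orders have dimension at most 2. Indeed, for the order $<_i$ we apply the two total orders above to the $i$-th coordinate and break ties in opposite ways.

{\bf Theorem 3.} For every choice of the shifts, $\omega(G_\xi)\le w$.

{\bf Proof.} Put $w_i=q_iq_{i+1}\cdots q_L$ for $0\le i\le L$, and $w_{L+1}=1$. For $0\le i,j\le L+1$, say that a clique has type $(i,j)$ if all its vertices $((x,a),(y,b))$ agree in the letters
\[
x_0,a_0,\dots,x_{i-1},a_{i-1}\qquad\text{and}\qquad y_0,b_0,\dots,y_{j-1},b_{j-1}.
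\]
We prove by downward induction on $i+j$ that a clique $C$ of type $(i,j)$ has at most $w_{\max(i,j)}$ vertices. Every clique has type $(0,0)$, so this gives the theorem.

The claim holds if $|C|\le1$, which covers the case $i=j=L+1$. Let $|C|\ge2$. If two vertices of $C$ are comparable in $<_1$, then $i\le L$ and they have the same letter $x_i$. If they are comparable in $<_2$, then $j\le L$ and they have the same letter $y_j$.

It follows that either $i\le L$ and $x_i$ is constant on $C$, or $j\le L$ and $y_j$ is constant on $C$. This is immediate if $i$ or $j$ equals $L+1$. Otherwise, suppose that $u,v\in C$ differ in $x_i$. Then they agree in $y_j$. Every other vertex of $C$ differs from $u$ or from $v$ in $x_i$, and so has the same letter $y_j$.

The two alternatives are symmetric, so assume that $x_i$ is constant on $C$. Split $C$ according to the letter $a_i$. Every part is a clique of type $(i+1,j)$.

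If $i\ge j$, there are at most $q_i$ parts, each of size at most $w_{i+1}$. Hence $|C|\le w_i$.

If $i<j$, then $x^i$, $y^i$ and $b_i$ are constant on $C$. Therefore $a_i=b_i-\xi(x^i,y^i)$ is constant too. There is only one part, and $|C|\le w_{\max(i+1,j)}=w_j$. $\square$

\section{Random shifts}

Now let all shifts be independent and uniformly distributed. Put
\[
\mu=\frac{k^2}{w}=\frac{K^2}{A2^L},\qquad H=2K\ln A+4k\ln8 .
\]
By Lemma 1 there are at most $e^H$ pairs $(\sigma,\tau)$.

{\bf Lemma 2.} For fixed $\sigma,\tau$ and $0<\lambda<1$,
\[
\ln\mathbb E\,e^{\lambda\psi(T_\sigma,T_\tau)}\le\frac{\lambda\mu}{1-\lambda}.
\]

{\bf Proof.} The pairs of prefixes $(x^j,y^j)$, $0\le j\le L$, form a forest under extension. It has $K^2$ roots, and every node with $j<L$ has four children. Call a node \emph{open} if
\[
\xi(x^j,y^j)=\tau(y^j)-\sigma(x^j).
\]
Nodes are open independently, the roots with probability $1/A$ and the others with probability $1/8$. By Definition 6, $\psi(T_\sigma,T_\tau)$ is the number of root-to-leaf paths consisting of open nodes.

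Take a node $j$ levels above the leaves. Let $Y_j$ be the number of paths from it down to a leaf in which all nodes after the first are open. Put $m_j=\ln\mathbb E\,e^{\lambda Y_j}>0$. Then $Y_0=1$, $m_0=\lambda$, and
\[
m_{j+1}=4\ln\left(1+\frac{e^{m_j}-1}{8}\right)\le\frac{e^{m_j}-1}{2}.
\]
Since $i!\ge2^{i-1}$, comparison of power series gives
\begin{equation}\label{exp}
e^m-1\le\frac{m}{1-m/2},\qquad 0<m<2 .
\end{equation}
So if $m_j<1$, then $m_{j+1}\le m_j/(2-m_j)<1$, and
\[
\frac1{m_{j+1}}-1\ge2\left(\frac1{m_j}-1\right).
\]
By induction, $1/m_L-1\ge2^L(1/\lambda-1)$. Using (\ref{exp}) once more, we get
\[
e^{m_L}-1\le\frac1{1/m_L-1/2}\le2^{-L}\frac{\lambda}{1-\lambda}.
\]
The $K^2$ trees are independent, and therefore
\[
\ln\mathbb E\,e^{\lambda\psi(T_\sigma,T_\tau)}
=K^2\ln\left(1+\frac{e^{m_L}-1}{A}\right)
\le\frac{K^2}{A2^L}\cdot\frac{\lambda}{1-\lambda}.\qquad\square
\]

{\bf Theorem 4.} For all $K,A,L$ there is a 2-union $G$ on $k^2w$ vertices, with both orders of dimension at most 2, such that
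\[
\omega(G)\le w,\qquad \alpha(G)\le\bigl(\sqrt\mu+\sqrt H\bigr)^2 .
\]

{\bf Proof.} By Theorem 2 and Lemmas 1 and 2,
\[
\mathbb E\,e^{\lambda\alpha(G_\xi)}\le\sum_{\sigma,\tau}\mathbb E\,e^{\lambda\psi(T_\sigma,T_\tau)}
\le\exp\left(H+\frac{\lambda\mu}{1-\lambda}\right).
\]
So for some choice of the shifts $\alpha(G_\xi)\le H/\lambda+\mu/(1-\lambda)$. For $\lambda=\sqrt H/(\sqrt H+\sqrt\mu)$ the right side equals $(\sqrt\mu+\sqrt H)^2$. The bound on cliques is Theorem 3. $\square$

\section{2-unions}

We can now solve the problem stated in the introduction.

{\bf Theorem 5.} For all sufficiently large $n$,
\[
n^{1/3}\le f_2(n)\le5n^{1/3}.
\]

{\bf Proof.} The lower bound is Theorem 1. For the upper bound put $t=n^{1/3}$ and choose
\[
L=\left\lfloor\tfrac12\log_8t\right\rfloor,\qquad
A=\left\lfloor\frac{5t}{8^L}\right\rfloor,\qquad
K=\left\lceil2^{-L}\sqrt{n/w}\,\right\rceil .
\]
Then $w\le5t$ and $k^2w\ge n$. Since $8^L\le\sqrt t$, we have
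\[
w=(5+o(1))t,\qquad k=(5^{-1/2}+o(1))t,\qquad \mu=(1/25+o(1))t .
\]
Since $2^L\ge t^{1/6}/2$, we also have $K\ln A=o(t)$. Hence
\[
H=\left(\frac{4\ln8}{\sqrt5}+o(1)\right)t ,
\]
which is less than $4t$ for large $n$. The graph of Theorem 4 therefore has clique number at most $5t$ and independence number at most $(2.2+o(1))^2t<5t$. Any $n$ of its vertices induce the required 2-union. $\square$

Next we bound the two kinds of homogeneous sets separately.

{\bf Definition 7.} For positive integers $s,t$, let $N(s,t)$ be the largest number of vertices in a 2-union $G$ with $\alpha(G)\le s$ and $\omega(G)\le t$. Let $N^*(s,t)$ be the same maximum when both orders are required to have dimension at most 2.

By Theorem 1, $N^*(s,t)\le N(s,t)\le st^2$.

{\bf Theorem 6.} If $s/t\to\infty$, then both $N(s,t)$ and $N^*(s,t)$ equal $(1-o(1))st^2$. Moreover, there is an absolute constant $c>0$ such that both are at least $cst^2$ whenever $s\ge t$.

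{\bf Proof.} Fix $0<\varepsilon<1/6$. Put $B=2\ln(8/\varepsilon)+4\ln8$ and $D=B^2/\varepsilon^4$, and suppose that $s\ge Dt$.

Let $L$ be the largest integer with $8^L\le\max(1,\varepsilon t)$, and let $A=\lfloor t/8^L\rfloor$. Then $1\le A<8/\varepsilon$ and $(1-\varepsilon)t\le w\le t$. As $s\ge\varepsilon^{-2}$, we have $2^L\le\sqrt w\le\varepsilon\sqrt{sw}$. So there is a positive integer $K$ with
\[
(1-2\varepsilon)\sqrt{sw}\le k\le(1-\varepsilon)\sqrt{sw}.
\]
For these parameters $\sqrt\mu\le(1-\varepsilon)\sqrt s$ and $H\le Bk\le B\sqrt{st}\le\varepsilon^2s$. The graph of Theorem 4 thus has $\alpha(G)\le s$ and $\omega(G)\le t$. Its number of vertices is
\[
k^2w\ge(1-2\varepsilon)^2(1-\varepsilon)^2st^2\ge(1-6\varepsilon)st^2 .
\]
This proves the first statement.

For the second, take the constant $D$ that corresponds to $\varepsilon=1/12$, and let $s\ge t$. If $s<D$, then $N^*(s,t)\ge1\ge st^2/D^3$. Otherwise apply the bound just proved to $t'=\min(t,\lfloor s/D\rfloor)\ge t/(2D)$. It gives $N^*(s,t)\ge st^2/(8D^2)$. $\square$

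For orders of dimension at most 2, the order of magnitude is now determined for all $s$ and $t$.

{\bf Theorem 7.} $N^*(s,t)=\Theta(st\min(s,t))$.

{\bf Proof.} By Theorems 1 and 6 we may assume $t>s$.

If an order is the intersection of two total orders, then reversing one of them gives an order which compares exactly the pairs that were incomparable \cite{dm}. Let $\prec_1$ and $\prec_2$ be obtained in this way from the two orders of $G$. The edges of the complement of $G$ are the pairs comparable in both $\prec_1$ and $\prec_2$. So the complement is the 2-union given by the orders ${\prec_1}\cap{\prec_2}$ and ${\prec_1}\cap{\succ_2}$. Theorem 1 applied to it gives $N^*(s,t)\le s^2t$.

Conversely, take $\lfloor t/s\rfloor$ copies of a graph attaining $N^*(s,s)$, and place them one above another in both orders. The dimensions remain at most 2. An independent set lies in a single copy, and a clique has at most $s$ vertices in each copy. Hence $N^*(s,t)\ge\lfloor t/s\rfloor cs^3\ge cs^2t/2$. $\square$

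The two orders that describe the complement have no comparable pair in common, and both are contained in $\prec_1$. So the upper bound of Theorem 5 is also attained by edge-disjoint unions, as in \cite{kt}, whose orientation has no directed cycles, as in \cite{takhanov}.

\section{3-unions}

With three orders the form $\psi$ is trilinear. We support it on triangles of a random graph.

{\bf Theorem 8.} $f_3(n)=O(n^{4/13}\log^2n)$.

{\bf Proof.} Let $q$ be a large integer, and put $k=q^4$, $p=q^{-2}$ and $\ell=10\ln q$. In this proof $P$ is a disjoint union of $k$ chains of size $q^3$, which we call columns. It has $q^7$ elements and $q^{3k}$ maximal antichains, each of size $k$.

Take three copies $P_1,P_2,P_3$ of $P$. Let $\Gamma$ be the random tripartite graph on them with edge probability $p$. Put each triangle of $\Gamma$ into $V$ independently with probability $p$, and let $G=G(P,V)$.

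A sum $S$ of independent indicators satisfies $\mathbb E\,e^S\le e^{2\mathbb ES}$, and so
\begin{equation}\label{tail}
\mathbb P(S\ge2\mathbb ES+z)\le e^{-z}.
\end{equation}
Each of the following five statements holds with probability $1-o(1)$.

(a) For all subsets $X,Y$ of two different parts, the number of edges between them is at most $2p|X||Y|+\ell(|X|+|Y|)$. Indeed, by (\ref{tail}) the probability of failure is at most $3\bigl(\sum_{i\ge1}q^{7i}e^{-\ell i}\bigr)^2=o(1)$.

(b) Every vertex of $\Gamma$ has at most $3q$ neighbours in each column. The mean is $q$, so each of the $O(q^{11})$ conditions fails with probability at most $e^{-q}$.

(c) Any two vertices from different parts are completed to a member of $V$ by at most 6 vertices of any given column of the third part. If the two vertices are adjacent, each of the $q^3$ candidates completes them independently with probability $p^3$. So each of the $3q^{18}$ conditions fails with probability at most $(q^3p^3)^7=q^{-21}$.

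(d) $|V|\ge q^{13}/2$. The mean is $q^{21}p^4=q^{13}$. The events that two triples lie in $V$ are independent unless the triples share at least two vertices. So the variance is at most $q^{13}(1+3q^7p^3)=O(q^{14})$, and Chebyshev's inequality applies.

(e) For all maximal antichains $T_i\subseteq P_i$ we have $\psi(T_1,T_2,T_3)\le2p\Delta+\ell k$, where $\Delta$ is the number of triangles of $\Gamma$ in $T_1\times T_2\times T_3$. Here we condition on $\Gamma$ and apply (\ref{tail}) to each of the $q^{9k}=e^{0.9\ell k}$ triples of antichains.

Fix an outcome for which (a)--(e) hold.

\emph{Independent sets.} Fix $T_1,T_2,T_3$. Let $d_u$ and $d'_u$ be the numbers of neighbours of $u\in T_1$ in $T_2$ and in $T_3$. Apply (a) to $T_2$ and the $j$ vertices with the largest $d_u$. It shows that the $j$-th largest value is at most $2pk+2\ell k/j$. Since $p^2k=1$, we get $\sum_ud_u^2=O(\ell^2k^2)$. Also $\sum_ud_u=O(pk^2)$ by (a). The same bounds hold for $d'_u$. Applying (a) to the two neighbourhoods of each $u$, we obtain
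\[
\Delta\le\sum_{u\in T_1}\bigl(2p\,d_ud'_u+\ell(d_u+d'_u)\bigr)=O(\ell^2pk^2).
\]
By (e) and Theorem 2, $\alpha(G)=O(\ell^2k)$.

\emph{Cliques.} Let all vertices of a clique $C$ agree in some $j\le2$ specified coordinates, and fix $v\in C$. Every vertex of $C$ lies in the same column as $v$ in one of the other $3-j$ coordinates. Within that column the coordinate takes at most $c_j$ values, where $c_0=q^3$, $c_1=3q$ by (b), and $c_2=6$ by (c). So $C$ is covered by at most $(3-j)c_j$ cliques, each of which is constant in $j+1$ coordinates. Three such steps lead to single vertices. Hence $\omega(G)\le6c_0c_1c_2=108k$.

Thus $G$ has at least $q^{13}/2$ vertices, and its homogeneous sets have size $O(q^4\log^2q)$. It remains to take $q=\lceil(2n)^{1/13}\rceil$ and keep $n$ vertices. $\square$

\section{Conclusion}

The closest earlier work is that of Kor\'andi and Tomon \cite{kt}. For $L=0$ the complement of $G_\xi$ is their graph, with random shifts in place of random bijections. Their proof also takes a union bound over pairs of choices, and it uses the observation on rows and columns that is iterated in Theorem 3. They showed that the logarithmic loss really occurs in their graph, so a sharper analysis of it could not give Theorem 5. When $P$ is a disjoint union of chains, $G(P,V)$ is also the conflict graph of a system of constraints, familiar from \cite{fglss}.

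The new ingredient is that the labels are chosen letter by letter along a tree of addresses. This has three effects. A maximal antichain is described by $O(1)$ bits per address. The nested shifts keep the clique number at most $w$, however many levels there are. The dependencies between the vertices form a subcritical branching process, and so cost only a constant in the exponential moment.

Cames van Batenburg, Chudnovsky, Cook, Davies, Kim and Oum \cite{cames} recently showed that equality in Theorem 1 is possible for all $r$ and $\omega$. Their examples are built from graphs of girth about $3\omega$, so their independence number is at least exponential in $\omega$. By Theorem 6, for $r=2$ asymptotic equality already holds when $\alpha/\omega$ tends to infinity arbitrarily slowly.

We have not determined the best constant in Theorem 5, nor the exponent of $f_r(n)$ for $r\ge3$. For $r=3$, the best previous upper bound we know of is $f_3(n)\le f_2(n)\le n^{1/3+o(1)}$. Theorems 1 and 8 place the exponent between $1/4$ and $4/13$. Kor\'andi and Tomon suggested that it exceeds $1/4$, and our results leave this open.

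\end{document}
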